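# Any Day of the Week: A Constant-Factor Approximation for Multistage Stochastic Steiner Tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the rooted $k$-stage stochastic Steiner tree problem, forecasts about a random set of terminals arrive over $k$ stages. Edges may be bought in any stage, and all edge prices rise by a common factor from one stage to the next. Gupta, Pál, Ravi and Sinha gave a $2k$-approximation in the black-box sampling model. They asked how the ratio and the running time of multistage algorithms must depend on $k$.

We give a randomized algorithm whose expected cost is within an absolute, though very large, constant of the optimal policy, for every $k$ and every metric. It uses the distribution only through one-dimensional optimal stopping problems, one for each metric ball. In the black-box model with deterministic inflation factors, it runs in time polynomial in the number of vertices, in $k$, and in the total inflation. Polynomial dependence on the total inflation is unavoidable in that model. When the forecasts form an explicitly given Markov chain, the algorithm runs in time polynomial in the input size, even if inflation is exponentially large and correlated with demand. Bounded correlated inflation can also be handled in the black-box model, in time singly exponential in $k$.

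## 1 Introduction

A planner who builds a network for uncertain demand has to decide when to build as well as what to build. Early construction is cheap but poorly informed, and late construction is well informed but expensive. With two stages, the *Boosted Sampling* algorithm [7] resolves this conflict for Steiner tree within a constant factor. With more stages, the published guarantees deteriorate, because a tree built in one stage may have to be largely rebuilt in the next.

**The $k$-stage Problem.** We are given an $n$-point metric with a root. In each of the stages $1,\dots,k$ we observe a signal and then may buy edges. The last signal reveals a set of terminals, which the purchased edges must connect to the root. An edge bought in stage $i$ costs its length times $\sigma_1\cdots\sigma_i$, where $\sigma_1=1$ and the *inflation factors* $\sigma_i\ge1$ may depend on the signals seen so far. We minimize expected cost. The benchmark is the best policy that sees the same signals.

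Gupta, Pál, Ravi and Sinha [8] obtained a $2k$-approximation for deterministic inflation factors, using about $\Lambda=\sigma_1\cdots\sigma_k$ samples. Their paper closes with two questions. How must the ratio of a multistage problem grow with $k$? Can the exponential dependence of the work on $k$ be avoided? We answer both for Steiner tree.

### 1.1 Informal Description of Results

**The Ratio.** The ratio need not grow at all. We obtain a constant factor in the model of [8], in time polynomial in $n$, $k$ and $\Lambda$ (Theorem 2). The constant is below $10^{27}$. We have not tried to reduce it, so the improvement over $2k$ is purely asymptotic.

**The Running Time.** A standard example shows that black-box algorithms need $\Omega(\Lambda)$ samples for a constant ratio, and $\Lambda$ can be exponential in $k$. The obstacle disappears when the signals form a given Markov chain. We then obtain a constant factor in polynomial time for any number of stages, although the scenario tree may be exponentially large (Theorem 3).

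**The Method.** Both results follow from a reduction to optimal stopping (Theorem 1). For a ball $U$, consider buying a single item at the going price, where the item is needed exactly if a terminal appears in $U$. Call the ball *urgent* if buying the item now is better than waiting.

Our algorithm connects an urgent ball with probability proportional to the relative loss from waiting one more stage. When it does so, it also connects the nearby balls that are within a constant factor of being urgent. The first rule keeps it from building too early. The second keeps it from building the same route repeatedly at finer and finer resolutions.

### 1.2 Related Work

Hayrapetyan, Swamy and Tardos [9] obtained an $O(k)$-approximation independently of [8]. Merging stages with similar prices turns either bound into $O(\log\Lambda)$. We know of no published constant ratio for an unbounded number of stages.

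Swamy and Shmoys [14] showed how to solve a class of multistage linear programs by sampling when $k$ is fixed. Building on this, Byrka and Srinivasan [2] removed the dependence on $k$ from the ratios for set cover, vertex cover and covering integer programs. Their results do not give a constant for Steiner tree. Gupta, Nagarajan and Vazirani [6] treated arbitrarily many stages in a robust model, and raised the possibility of doing so for simple distributions in the stochastic model.

Several of our ingredients come from elsewhere. Choosing centers greedily by increasing critical radius follows Mettu and Plaxton [10]. Buying with probability proportional to a loss follows Meyerson [11]. The moats in Lemma 6 are in the tradition of [1, 5], and Lemma 7 is a classical covering lemma (cf. [3, §2.10.24]). The estimator in Section 5 is multilevel Monte Carlo [4], applied recursively as in [15, 16]. We include proofs of the versions we need.

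## 2 Basic Model and Notation

Let $(V,d)$ be the metric and $o\in V$ the root. Signals take finitely many values, so their histories form a finite *scenario tree*. We speak of *nodes* of this tree and *vertices* of $V$. For nodes, the words "above" and "below" allow equality unless we say "strictly".

A node $v$ has a probability $\pi_v>0$ and a price $\lambda_v$, which is the product of the inflation factors leading to it. Its *weight* is $w_v=\pi_v\lambda_v$. A leaf $\ell$ has a terminal set $S_\ell$. A policy buys edges at each node, and its expected cost is $\sum_v w_v\cdot(\text{length bought at }v)$. We write $\mathsf{OPT}$ for the minimum.

View each edge of the complete graph on $V$ as a line segment of its length. Let $X\supseteq V$ be the resulting space with its shortest-path metric, and let $B(p,\tau)$ be a closed ball in $X$. Fix an optimal policy. Let $P_a\subseteq X$ be the union of the edges it buys at node $a$, and let $E_v$ be the union of the sets $P_a$ over all $a$ above $v$. A *purchase* is a pair $(a,p)$ with $p\in P_a$. With $|\cdot|$ denoting length, $\mathsf{OPT}=\sum_a w_a|P_a|$.

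We will use the elementary coarea inequality: if $\varphi$ is $1$-Lipschitz and $A\subseteq X$ is a finite union of intervals, then
$$\int\#\{p\in A:\varphi(p)=\tau\}\,d\tau\le|A|. \tag{1}$$

### 2.1 Stopping values

A leaf $\ell$ *hits* $U\subseteq X$ if $S_\ell\cap U\neq\emptyset$.

**Definition 1 (Stopping values).** At a leaf $\ell$, let $G_\ell(U)=\infty$ if $\ell$ hits $U$, and $G_\ell(U)=0$ otherwise. Recursively, let
$$F_v(U)=\min\{w_v,G_v(U)\},\qquad G_v(U)=\sum_{c\text{ child of }v}F_c(U)\quad\text{for internal }v.$$
Put $g_v(U)=G_v(U)/w_v$ and $f_v(U)=F_v(U)/w_v$.

In the single-item problem, $g_v(U)$ is the cost of waiting at $v$ and then acting optimally, divided by the cost of buying at $v$. All these quantities are monotone in $U$.

A *flow* is a nonnegative vector $y$ on the leaves. We write $y(a)$ for its sum over the leaves below $a$, and $|y|$ for its total. Induction from the leaves gives two facts.

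- **(Cut)** Suppose a set $\mathcal A$ of nodes meets every path from $v$ down to a leaf hitting $U$. Then $F_v(U)\le\sum_{a\in\mathcal A}w_a$.
- **(Flow)** $F_v(U)$ is the largest total of a flow that is supported on leaves below $v$ hitting $U$ and has $y(a)\le w_a$ for all $a$ below $v$.

### 2.2 New Results on Multistage Steiner Tree

In running times, an arithmetic operation, a uniform random draw and a black-box call each count as one step. All our algorithms always return a feasible solution.

**Theorem 1.** *Let $0<\varepsilon\le10^{-9}$. Suppose that at each node $v$ it reaches, Algorithm* Seed-and-Fill *(Figure 2) is given $g_v(U)$ for the at most $n^2$ sets $U=V\cap B(x,\tau)$ with $x\in V$. Then it takes time polynomial in $n$ per stage, and its expected cost is at most $(2\cdot10^{17}/\varepsilon)\,\mathsf{OPT}$.*

In the *black-box model*, we may draw a random child of any node we have observed or sampled, from the correct conditional distribution. We learn the child's inflation factor, and its terminals if it is a leaf.

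**Theorem 2.** *Rooted $k$-stage stochastic Steiner tree has a randomized $10^{27}$-approximation in the black-box model, with the following running times.*

*(a) With deterministic inflation factors of product $\Lambda$, the time is $\mathrm{poly}(n,k,\Lambda)$.*

*(b) With inflation factors arbitrarily correlated with the signals, and known bounds $\sigma_i\le M_i$, the time is $\mathrm{poly}(n,2^k,M)$, where $M=\prod_iM_i$.*

In the *Markov model*, the signals are the states of a Markov chain whose transition matrix for each stage is part of the input. Each transition has an inflation factor, and each final state has a terminal set. An explicitly listed scenario tree is a special case.

**Theorem 3.** *In the Markov model there is a randomized $10^{27}$-approximation whose running time is polynomial in the input size.*

| Distribution | Inflation | Ratio | Time |
|---|---|---|---|
| Black box, [8] | deterministic | $2k$ | $\mathrm{poly}(n,k,\Lambda)$ |
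| Black box, Theorem 2(a) | deterministic | $O(1)$ | $\mathrm{poly}(n,k,\Lambda)$ |
| Black box, Theorem 2(b) | correlated, bounded | $O(1)$ | $\mathrm{poly}(n,2^k,M)$ |
| Markov, Theorem 3 | correlated | $O(1)$ | polynomial in the input |

**Fig. 1.** The guarantees compared

## 3 The Algorithm

Let $K=10^{12}$. The algorithm maintains the set $T$ of vertices connected to the root, initially $\{o\}$. Let $T_v$ and $T_v^+$ be this set before and after node $v$ is processed. For $p\in X$, put
$$r_v(p)=d(p,T_v)/K,\qquad r_v^+(p)=d(p,T_v^+)/K.$$
Arbitrary choices are resolved by a fixed rule.

> **1:** *(Threshold.)* Draw $\theta_v$ uniformly from $[1,5/4]$. A vertex $x\notin T_v$ is *due* if $g_v(B(x,r_v(x)))\ge\theta_v$.
>
> **2:** *(Seed.)* Choose a maximal set of due vertices, called *seeds*, such that $d(u,u')>1000\max\{r_v(u),r_v(u')\}$ for distinct seeds $u,u'$. Join each seed to its nearest vertex of $T_v$, and add the seeds to $T$. Call the resulting set $T^0$.
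>
> **3:** *(Fill.)* For each vertex $x$ within distance $3000\,r_v(u)$ of some seed $u$, let $\gamma(x)$ be the least $\gamma\ge0$ with $g_v(B(x,\gamma))\ge\varepsilon$, or $\infty$ if there is none. Scan these vertices by nondecreasing $\gamma$. Add $x$ to $T$ if currently $x\notin T$ and $d(x,T)\ge K\gamma(x)$.
>
> **4:** *(Connect.)* Contract $T^0$ to one vertex. Buy a minimum spanning tree on this vertex and the vertices added in Step 3.

**Fig. 2.** Algorithm Seed-and-Fill at node $v$

The function $r_v$ is $(1/K)$-Lipschitz and does not increase as $v$ moves down the tree. By maximality in Step 2, every due vertex is within $1001\,r_v(u)$ of some seed $u$. At a leaf, every unconnected terminal is due and has $\gamma=0$, so it gets connected. Thus the algorithm is feasible.

### 3.1 The Analysis

Imagine running the algorithm at every node, with independent thresholds. Expectations in Sections 3 and 4 are over these thresholds. A seed is now a pair $e=(v_e,u_e)$ of a node and a vertex, with $w_e=w_{v_e}$ and $r_e=r_{v_e}(u_e)$. Define
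$$\Phi=\sum_e w_er_e .$$

Step 2 costs $K\Phi$ in total. In this section we develop a charging scheme and use it to show that Step 4 costs $O(\mathsf{OPT}+\mathbf E\Phi)$ in expectation. Section 4 proves that $\mathbf E\Phi=O(\mathsf{OPT})$.

**Lemma 1.** *Let $e=(v,u)$ be a seed.*

*(a) We have $0.99\,r_e\le r_v(p)\le1.01\,r_e$ for $p\in B(u,10^4r_e)$.*

*(b) The balls $B(u_e,500r_e)$ of distinct seeds at one node are disjoint.*

*(c) If $e'$ is a seed strictly below $v$ and $B(u_{e'},5000r_{e'})$ meets $B(u,5000r_e)$, then the former ball has diameter at most $r_e/1000$.*

*Proof.* Parts (a) and (b) are immediate. In (c), $u$ is already connected when $e'$ is chosen. So $Kr_{e'}\le d(u,u_{e'})\le5000(r_e+r_{e'})$, which gives $r_{e'}\le10^{-7}r_e$. ∎

For $p\in X$, let $Y_v(p)=\{x\in V:d(x,p)<r_v(p)/3\}$, and define $Y_v^+(p)$ in the same way from $r_v^+$. Put
$$\mathrm{in}_p(v)=F_v(Y_v(p)),\qquad \mathrm{out}_p(v)=G_v(Y^+_v(p)).$$
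If $x\in Y_v(p)$, then $r_v(x)>\frac23r_v(p)$. Hence $x\notin T_v$ and $Y_v(p)\subseteq B(x,r_v(x))$. The same holds with superscripts $+$. In particular, $\mathrm{out}_p$ vanishes at the leaves. At an internal node it equals the sum of $\mathrm{in}_p$ over the children.

**Lemma 2.** *We have $\mathrm{out}_p(v)\le\varepsilon w_v$ if $p$ is within $2000r_e$ of a seed $e$ at $v$, and also if $g_v(Y_v(p))\ge\theta_v$. In all cases, $\mathrm{out}_p(v)\le\frac54w_v$.*

*Proof.* In the first case we may assume there is some $x\in Y^+_v(p)$. This vertex was scanned in Step 3 and not added, so $r_v^+(x)<\gamma(x)$. Thus $g_v(Y^+_v(p))\le g_v(B(x,r_v^+(x)))<\varepsilon$.

In the second case, any $x\in Y_v(p)$ is due, and so lies within $1001r_e$ of a seed $e$. The first case then applies. Finally, if $g_v(Y_v(p))<\theta_v$, then $\mathrm{out}_p(v)\le G_v(Y_v(p))\le\frac54w_v$. ∎

The next lemma is the reason for the random threshold. Let $\mathrm{loss}_p(v)$ and $\mathrm{gain}_p(v)$ be the positive and negative parts of $\mathrm{in}_p(v)-\mathrm{out}_p(v)$.

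**Lemma 3.** *For every node $a$ and point $p$, we have $\mathbf E\sum_{v\text{ below }a}\mathrm{loss}_p(v)\le2w_a$.*

*Proof.* Condition on the thresholds strictly above $v$, and let $g=g_v(Y_v(p))$. If $g\le1$, there is no gain at $v$. Otherwise $\mathrm{in}_p(v)=w_v$, and $\theta_v\le g$ with probability $q=\min\{1,4(g-1)\}$. In that event the loss is at least $w_v/2$, by Lemma 2. In the other event the gain is at most $(g-1)w_v=qw_v/4$.

So the expected gain at each node is at most half the expected loss. By telescoping, the total loss minus the total gain below $a$ equals $\mathrm{in}_p(a)\le w_a$. The lemma follows. ∎

**Definition 2 (Markings).** A *marking* consists of a set $\mathcal E$ of seeds, which may depend on the thresholds, and a number $\kappa\in\{250,5000\}$. The *zone* of $e\in\mathcal E$ is $Z_e=B(u_e,\kappa r_e)$, and its *inner zone* is $B(u_e,(\kappa-1)r_e)$.

- Node $v$ *marks* $p$ if $p$ lies in the zone of a seed of $\mathcal E$ at $v$. Let $\mathrm{Next}_p(v)$ be the set of topmost nodes strictly below $v$ that mark $p$.
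- A point $p$ marked by $v$ is *light* at $v$ if $\sum_{v'\in\mathrm{Next}_p(v)}\mathrm{out}_p(v')\le\frac12\mathrm{in}_p(v)$. Otherwise it is *heavy* at $v$.
- Node $v$ *owns* the purchase $(a,p)$ if $v$ is the lowest node strictly above $a$ that marks $p$.
- A seed $e'\in\mathcal E$ is an *heir* of $v$ if some $p\in Z_{e'}$ lies in an inner zone at $v$ and has $v_{e'}\in\mathrm{Next}_p(v)$.

The *budget* of $v$ is
$$Q(v)=\int_{\{p\in E_v:\ p\text{ light at }v\}}\mathrm{in}_p(v)\,dp\;+\;\sum_aw_a\,\bigl|\{p\in P_a: v\text{ owns }(a,p)\}\bigr|.$$

The first term draws on edges that the optimum has bought by node $v$. The second draws on edges it buys later.

**Lemma 4.** *For every marking, $\mathbf E\sum_vQ(v)\le9\,\mathsf{OPT}$, and each seed is an heir of at most one node.*

*Proof.* A purchase has at most one owner, so the second terms sum to at most $\mathsf{OPT}$.

For the first terms, fix a purchase $(a,p)$. For a node $v$ below $a$ that marks $p$, let its *block* consist of the nodes $t$ below $v$ such that no node strictly between $v$ and $t$ marks $p$. The sum of $\mathrm{in}_p-\mathrm{out}_p$ over the block telescopes to
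$$\mathrm{in}_p(v)-\sum_{v'\in\mathrm{Next}_p(v)}\mathrm{out}_p(v').$$
So if $p$ is light at $v$, then $\mathrm{in}_p(v)$ is at most twice the total loss in the block. Each node lies in at most two blocks. By Lemma 3, these values $\mathrm{in}_p(v)$ have expected sum at most $8w_a$. Integrating over all purchases gives $8\,\mathsf{OPT}$.

Now suppose $e'$ is an heir of $v_1$ through $p_1$ and of $v_2$ through $p_2$, with $v_1$ strictly above $v_2$. The point $p_2$ lies in the inner zone of a seed $e_2$ at $v_2$. Lemma 1(c) gives $p_1\in Z_{e'}\subseteq Z_{e_2}$. So $v_2$ marks $p_1$, contradicting $v_{e'}\in\mathrm{Next}_{p_1}(v_1)$. ∎

**Lemma 5.** *Fix a marking. Let $\Gamma$ be a finite set that lies in the inner zones at $v$, is disjoint from $E_v$, and meets every path in $X$ from $U$ to $o$. Then*
$$F_v(U)\le\sum_{\substack{(a,p)\text{ owned by }v\\ p\in\Gamma}}w_a+\sum_{\substack{e'\text{ heir of }v\\ Z_{e'}\cap\Gamma\neq\emptyset}}w_{e'}.$$

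*Proof.* Let $\ell$ be a leaf below $v$ that hits $U$. The optimum buys some $p\in\Gamma$ at a node $a$ above $\ell$ and strictly below $v$. Either $v$ owns $(a,p)$, or a node of $\mathrm{Next}_p(v)$ lies above $a$. In the latter case that node carries an heir of $v$ whose zone contains $p$. Now apply (Cut). ∎

### 3.2 The cost of filling

**Lemma 6.** *The expected cost of Step 4 is at most $(1.6\cdot10^5/\varepsilon)\,(9\,\mathsf{OPT}+3\cdot10^4\,\mathbf E\Phi)$.*

*Proof.* Use the marking with all seeds and $\kappa=5000$. Fix $v$, let $\mathcal N$ be the set added in Step 3, and put $\beta=80000$. For $\tau>0$, join two elements of $\mathcal N\cup\{T^0\}$ if their distance is at most $\beta\tau$. A *$\tau$-cluster* is a component that does not contain $T^0$. By Kruskal's algorithm, the tree bought in Step 4 has length
$$\mathrm{MST}_v=\beta\int_0^\infty\#\{\tau\text{-clusters}\}\,d\tau.$$

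Call a $\tau$-cluster *good* if all its vertices have $\gamma\le\tau$. By the scanning order, each $x\in\mathcal N$ is at distance at least $K\gamma(x)$ from the rest of $\mathcal N\cup T^0$. Hence $\{x\}$ is a $\tau$-cluster for all $\tau<2\gamma(x)$, and it is good for half of these values of $\tau$. Every cluster that is not good is such a singleton. So good clusters contribute at least half of the integral.

Let $C$ be a good $\tau$-cluster, and let $\Gamma=\{p:d(p,C)=\tau\}$. Each $x\in C$ has $\beta\tau<d(x,T^0)\le4000\,r_v(x)$, so $\tau<r_v(x)/20$. Thus $\Gamma$ lies in the inner zones at $v$. If $p\in\Gamma$ and $x$ is a nearest vertex of $C$, then $Y_v(p)$ contains $V\cap B(x,\gamma(x))$. Therefore $\mathrm{in}_p(v)\ge\varepsilon w_v$. We claim that
$$\varepsilon w_v\le\sum_{\substack{p\in\Gamma\cap E_v\\ p\text{ light at }v}}\mathrm{in}_p(v)+\sum_{\substack{(a,p)\text{ owned by }v\\p\in\Gamma}}w_a+3\sum_{\substack{e'\text{ heir of }v\\Z_{e'}\cap\Gamma\ne\emptyset}}w_{e'}. \tag{2}$$
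There are three cases.

- If $\Gamma\cap E_v$ contains a light point, the first sum suffices.
- If it contains a heavy point $p$, Lemma 2 gives $\frac54\sum_{v'\in\mathrm{Next}_p(v)}w_{v'}\ge\varepsilon w_v/2$. The last sum then suffices.
- If it is empty, apply Lemma 5 with $U=B(x,\gamma(x))$ for any $x\in C$.

For fixed $\tau$, the sets $\Gamma$ of different clusters lie in $\{p:d(p,\mathcal N)=\tau\}$ and are more than $\tau$ apart. An heir $e'$ whose zone meets one of them has $Kr_{e'}\le\tau+5000r_{e'}$, because $\mathcal N\subseteq T_v^+$. Its zone therefore has diameter less than $\tau$, and meets only one of them. Moreover, the values of $\tau$ for which this happens lie in an interval of length $10^4r_{e'}$.

Sum (2) over the good clusters, integrate over $\tau$, and use (1). This gives
$$\frac{\varepsilon}{2\beta}\,w_v\,\mathrm{MST}_v\le Q(v)+3\cdot10^4\sum_{e'\text{ heir of }v}w_{e'}r_{e'}.$$
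Summing over $v$ and applying Lemma 4 proves the lemma. ∎

## 4 Paying for the Seeds

We divide the seeds according to whether the optimum has already built something substantial near them. To measure this, define the *content* $h(A)$ of $A\subseteq X$ as the infimum of $\sum_j\operatorname{diam}A_j$ over countable covers $(A_j)$ of $A$. Content is monotone, subadditive and at most length. It is also at least the measure of $\varphi(A)$ for every $1$-Lipschitz real function $\varphi$.

**Definition 3.** A seed $e=(v,u)$ is *crossed* if $h(E_v\cap B(u,250r_e))\ge r_e$.

Every seed at a leaf $\ell$ is crossed, since $E_\ell$ contains a path from $B(u,r_e)$ to $o$.

### 4.1 Crossed seeds

**Lemma 7.** *Let $B_i$ be finitely many balls with radii $\rho_i$. If $c_i\ge0$ and $\sum_ic_i\mathbf 1_{B_i}\ge1$ on $A$, then $h(A)\le6\sum_ic_i\rho_i$.*

*Proof.* Take $\lceil qc_i\rceil$ copies of $B_i$, so that every point of $A$ is covered at least $q$ times. Repeat the following $q$ times: choose a maximal disjoint subfamily greedily by decreasing radius, and remove it. A point loses at most one ball per round. So in each round the chosen balls, with tripled radii, cover $A$. Hence $q\,h(A)\le6\sum_i\lceil qc_i\rceil\rho_i$. Let $q\to\infty$. ∎

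**Lemma 8.** *Crossed seeds contribute at most $3\cdot10^5\,\mathsf{OPT}+\frac1{10}\mathbf E\Phi$ to $\mathbf E\Phi$.*

*Proof.* Use the marking with the crossed seeds and $\kappa=250$. Write $jZ_e$ for $B(u_e,250jr_e)$. Fix a crossed seed $e=(v,u)$ and put $r=r_e$.

Since $u$ is due, (Flow) provides a flow $y$ of total $w_v$ on leaves below $v$ hitting $B(u,r)$, with $y(a)\le w_a$ below $v$. For each leaf $\ell$ with $y_\ell>0$, choose a terminal $x_\ell\in S_\ell\cap B(u,r)$, and let $O_\ell=B(x_\ell,r/10)$. Let $D_\ell$ consist of the points $p\in O_\ell$ such that either $p\in E_v$, or $v$ owns a purchase $(a,p)$ with $a$ above $\ell$.

*Step 1: We show that $h(D_\ell)\ge r/31000$.*

Consider the crossed seeds strictly below $v$ and above $\ell$. Call such a seed $e'$ *primary* if $2Z_{e'}$ meets no $2Z_{e''}$, where $e''$ ranges over such seeds strictly above $e'$. The doubled zones of the primary seeds are pairwise disjoint, by this definition and Lemma 1(b). By Lemma 1(c) and induction, the tripled zone of each seed under consideration lies in the tripled zone of a primary seed.

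Let $P\subseteq E_\ell$ be a path from $x_\ell$ towards $o$, stopped when it first reaches distance $r/20$ from $x_\ell$. Let $\mathcal P$ be the set of primary seeds whose tripled zones meet $P$. A point of $P\setminus D_\ell$ is marked by a node strictly below $v$ and above $\ell$. Therefore
$$P\subseteq D_\ell\cup\bigcup_{e'\in\mathcal P}3Z_{e'}.$$
For $e'\in\mathcal P$, Lemma 1(c) gives $Z_{e'}\subseteq O_\ell$. No node strictly between $v$ and $v_{e'}$ marks a point of $Z_{e'}$, so $Z_{e'}\cap E_{v_{e'}}\subseteq D_\ell$. As $e'$ is crossed, $h(Z_{e'}\cap D_\ell)\ge r_{e'}$.

Take any cover $(A_j)$ of $D_\ell$, and let $e'\in\mathcal P$. If $Z_{e'}$ meets some $A_j$ of diameter at least $250r_{e'}$, then $3Z_{e'}$ lies within distance $4\operatorname{diam}A_j$ of $A_j$. Otherwise the sets $A_j$ meeting $Z_{e'}$ lie in $2Z_{e'}$, and their diameters sum to at least $r_{e'}$. By disjointness, the tripled zones of this second kind have total diameter at most $1500\sum_j\operatorname{diam}A_j$.

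These tripled zones, together with the $(4\operatorname{diam}A_j)$-neighborhoods of the sets $A_j$, cover $P$. Hence $r/20\le h(P)\le1509\sum_j\operatorname{diam}A_j$, which proves Step 1.

*Step 2: We bound $\sum_\ell y_\ell\,h(D_\ell)$ from above.*

Split $D_\ell$ into the owned purchases, the light points of $E_v$ and the heavy points of $E_v$. For the first two parts, bound content by length. An owned purchase $(a,p)$ is counted with total weight at most $y(a)\le w_a$. A light point $p$ is counted with total weight at most $\mathrm{in}_p(v)$, by (Flow), since $p\in O_\ell$ implies $x_\ell\in Y_v(p)$. Different seeds at $v$ use disjoint regions. So these two parts, summed over all crossed seeds at $v$, contribute at most $Q(v)$.

For an heir $e'$ of $v$, let $m(e')$ be the sum of $y_\ell$ over the leaves with $O_\ell\cap Z_{e'}\neq\emptyset$. If $p\in O_\ell\cap Z_{e'}$, then by Lemma 1 the chosen terminals of all these leaves lie in $Y_v(p)$. Thus $0<m(e')\le\mathrm{in}_p(v)$.

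Now let $p\in O_\ell$ be heavy. Each node $v'\in\mathrm{Next}_p(v)$ carries an heir $e'$ with $p\in Z_{e'}$, and Lemma 2 gives $\mathrm{out}_p(v')\le\varepsilon w_{e'}$. Consequently
$$\sum_{\substack{e'\text{ heir of }v\\p\in Z_{e'}}}\frac{2\varepsilon w_{e'}}{m(e')}\ge1 .$$
Apply Lemma 7 to the heavy points of $O_\ell$, using the heirs whose zones meet $O_\ell$. Multiply by $y_\ell$ and sum over $\ell$. The denominators cancel, and each heir contributes at most $3000\,\varepsilon\,w_{e'}r_{e'}$. By Lemma 1(b,c), an heir contributes for only one seed at $v$.

Together, the two steps give
$$\sum_{e\text{ crossed at }v}w_er_e\le31000\Bigl(Q(v)+3000\,\varepsilon\sum_{e'\text{ heir of }v}w_{e'}r_{e'}\Bigr).$$
Sum over $v$, and use Lemma 4 and $\varepsilon\le10^{-9}$. ∎

### 4.2 Hubs

Near an uncrossed seed, the optimum has postponed its work. We will charge the seed to the loss caused by this postponement. The same loss must not be charged through many overlapping balls, so we first select well-separated representatives.

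Call a vertex $x\notin T_v$ *open* at $v$ if
$$g_v(B(x,r_v(x)))\ge1\quad\text{and}\quad h\bigl(E_v\cap B(x,250r_v(x))\bigr)<r_v(x).$$
Its *size* is the power of two $s$ with $r_v(x)\le s<2r_v(x)$. Every uncrossed seed is open, and openness does not depend on $\theta_v$.

A *hub* has a birth node, a center, a size and one of $N=10^5$ colors. It is *present* at all nodes below its birth node. We create hubs from the top of the tree down. At each internal node $v$, scan the open vertices. For a vertex $x$ of size $s$, suppose that both of the following hold:

- no present hub of size $s$ is within $10s$ of $x$;
- some color is missing among the present hubs of size $s$ within $100s$ of $x$.

Then create a hub at $v$ with center $x$, size $s$ and a missing color.

Two hubs of size $s$ present at the same node are more than $10s$ apart, and more than $100s$ apart if they share a color. A hub with center $z$ and size $s$ is *alive* at $v$ if $F_v(B(z,s))\ge w_v/4$, and *dead* otherwise.

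An uncrossed seed of size $s$ is *covered* if a present hub of size $s$ lies within $10s$ of it. Otherwise at least $N$ present hubs of size $s$ lie within $100s$ of it. In that case the seed is *crowded* if all these hubs are alive at its node, and *stale* if one of them is dead.

**Lemma 9.** *Crowded seeds contribute at most $\mathsf{OPT}+\frac15\mathbf E\Phi$ to $\mathbf E\Phi$.*

*Proof.* Use the marking with all seeds and $\kappa=5000$. Let $e=(v,u)$ be crowded and of size $s$, and let $z$ be the center of one of its hubs. The spheres about $z$ with radii $\tau\in[s,4s]$ lie in $B(u,208r_e)$. Since $e$ is uncrossed, the radii whose spheres meet $E_v$ have measure less than $s$. To each remaining sphere, apply Lemma 5 with $U=B(z,s)$, for which $F_v(U)\ge w_v/4$.

The balls $B(z,4s)$ for the hubs of $e$ are more than $2s$ apart. By Lemma 1(b,c), these balls are disjoint over all crowded seeds at $v$, and the zone of an heir meets at most one of them. Integrating over $\tau$ and using (1) gives
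$$\frac N2\sum_{e\text{ crowded at }v}w_er_e\le Q(v)+10^4\sum_{e'\text{ heir of }v}w_{e'}r_{e'}.$$
Sum over $v$ and apply Lemma 4. ∎

### 4.3 Packing flows

The remaining seeds are paid for by flows. The idea is as follows. Suppose earlier flows carry at most $w_v$ units through $v$. Then, however those flows were routed, another $G_v(U)-w_v$ units can be sent from $v$ to the leaves hitting $U$. This is exactly the quantity that governs our probability of seeding in $U$.

A hub with center $z$ and size $s$ is *active* at an internal node $v$ if it is present there and
$$s/4\le r_v(z)\le s,\qquad h(E_v\cap B(z,13s))<s. \tag{3}$$
The bound $r_v(z)\le s$ holds for every present hub.

Create a *hub job* for every hub at every node where it is active. For each stale seed, choose one of its dead hubs, and create a *seed job* with the seed's node, vertex and size and the chosen hub's color. Every job thus has a node $v$, a center $z$, a size $s$ and a color, and satisfies (3).

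Divide the jobs into $10N$ *layers*, according to color and $\log_2s\bmod10$. Layers are treated independently, and all comparisons between jobs below are within one layer. Distinct sizes in a layer differ by a factor of at least $1024$.

Order the jobs at each node with the hub jobs first. A job $J'$ *precedes* $J$ if it is strictly above $J$, or is earlier at the same node. Two separation facts hold.

**(S1)** *If $J'$ is above $J$ and $s'<s$, then $d(z,z')\ge1000s$.*

Indeed, (3) gives $s/4\le r_v(z)\le s'+d(z,z')/K$.

**(S2)** *If $J'$ precedes $J$, $s'=s$ and $d(z,z')\le60s$, then $J'$ is a hub job. If $J$ is also a hub job, the two belong to the same hub.*

Indeed, a seed job $J'$ strictly above $J$ would force $r_v(z)\le60s/K$. A seed job $J'$ at the same node would make $J$ a seed job, and two such seeds are more than $500s$ apart. The second assertion is the separation of hubs of one color.

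Let $\mu_J=200$ for hub jobs and $\mu_J=50$ for seed jobs. We say that $J$ *sees* a preceding job $J'$ if
$$s'=s\ \text{ and }\ d(z,z')\le30s,\qquad\text{or}\qquad s'>s\ \text{ and }\ d(z,z')\le13s'+\mu_Js.$$

**Lemma 10.** *If $J$ sees $J_1$ and $J_2$, and $J_1$ precedes $J_2$, then $J_2$ sees $J_1$.*

*Proof.* We have $d(z,z_i)\le30s_i$ for $i=1,2$, so (S1) excludes $s_1<s_2$. Four cases remain.

- If $s_1=s_2=s$, then by (S2) both jobs belong to one hub.
- If $s_1=s_2>s$, then $d(z_1,z_2)\le26s_1+400s\le30s_1$.
- If $s_1>s_2>s$, then $d(z_1,z_2)\le13s_1+13s_2+400s\le13s_1+50s_2$.
- If $s_1>s_2=s$, then $J_2$ is a hub job by (S2). If $J$ is a hub job, then $z_2=z$. If $J$ is a seed job, then $d(z_1,z_2)\le13s_1+80s$. ∎

We now assign flows to jobs, in order of precedence. For a job $J$ at $v$, let $L_J$ be the sum of the flows of the jobs that $J$ sees. Let $y^J$ be a maximal flow on the leaves below $v$ that hit $B(z,11s)$, subject to
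$$(L_J+y^J)(a)\le w_a\qquad\text{for all }a\text{ strictly below }v. \tag{4}$$

This is well defined. By Lemma 10, the last job seen by $J$ sees all the others. So (4) for that job shows that $L_J$ alone satisfies the constraints.

By (S1) and (S2), a hub job sees only jobs strictly above it. The same argument therefore gives
$$L_J(v)\le w_v\qquad\text{for a hub job }J\text{ at }v. \tag{5}$$

By maximality, the path from $v$ to each leaf hitting $B(z,11s)$ contains a node at which (4) is tight. Applying (Cut) to the topmost tight nodes gives
$$(L_J+y^J)(c)\ge F_c(B(z,11s))\qquad\text{for every child }c\text{ of }v. \tag{6}$$
Summing over the children, we obtain
$$|y^J|\ge G_v(B(z,11s))-L_J(v). \tag{7}$$

Let $\Psi=\sum_Js_J|y^J|$, where the sum is over the jobs of all layers.

**Lemma 11.** *For every choice of thresholds, $\Psi\le10N\cdot\mathsf{OPT}$.*

*Proof.* Let $J$ be a job at $v$, and let $y^J_\ell>0$. The set $E_\ell$ meets every sphere about $z$ with radius in $[11s,13s]$. By (3), the radii whose spheres meet $E_v$ have measure less than $s$. So on the way to $\ell$, the optimum buys length at least $s$ inside $B(z,13s)$ at nodes strictly below $v$. Charge these purchases at the rate $y^J_\ell$.

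Fix a purchase $(a,p)$ and a layer. Consider the jobs strictly above $a$ with $p\in B(z,13s)$. By (S1), the last of them has the smallest size, and hence it sees all the others. By (4), their flows through $a$ total at most $w_a$. Each layer therefore contributes at most $\sum_aw_a|P_a|=\mathsf{OPT}$. ∎

**Lemma 12.** *Covered seeds contribute at most $4\,\mathbf E\Psi$ to $\mathbf E\Phi$.*

*Proof.* Suppose a hub with center $z$ covers a seed $e=(v,u)$ of size $s$. The hub is active at $v$, by Lemma 1(a) and because $e$ is uncrossed. Charge $e$ to the hub's job $J$ at $v$. By the separation of seeds, at most one seed is charged to $J$.

Condition on the thresholds strictly above $v$. These determine the hub jobs at $v$ and their flows. Since $B(u,r_e)\subseteq B(z,11s)$, a charge to $J$ requires $\theta_vw_v\le G_v(B(z,11s))$. By (5) and (7), this has probability at most $4|y^J|/w_v$. The charge itself is at most $w_vs$. ∎

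**Lemma 13.** *Stale seeds contribute at most $12\Psi$ to $\Phi$.*

*Proof.* For a hub $H$ of size $s$, let $y^H$ be the sum of the flows of all its jobs. The seeds of size $s$ within $100s$ of $H$ lie at distinct, pairwise incomparable nodes. Indeed, two of them at one node would violate Step 2, and one strictly below another would have $r_e\le200s/K$.

Let $e$ be a stale seed of size $s$ at $v$, with job $J$. By (S2), the jobs of size $s$ that $J$ sees belong to at most one hub $H'$. Let $L_J^>$ be the part of $L_J$ that comes from larger jobs. Since $e$ is due, (7) gives
$$w_v\le|y^J|+y^{H'}(v)+L^>_J(v),$$
where the middle term is zero if there is no such hub. So one of the following holds:

1. $|y^J|\ge w_v/4$;
2. $y^{H'}(v)\ge w_v/4$;
3. $L^>_J(v)\ge w_v/2$.

Seeds of the first kind contribute at most $4\Psi$. So do those of the second kind, because the seeds that share a hub $H'$ lie at incomparable nodes.

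For the third kind, fix a hub $H$ with center $z$, size $s$ and birth node $b$. Let $\mathcal A$ be the set of nodes of the seeds of the third kind whose chosen dead hub is $H$. Write $w(\mathcal A)=\sum_{a\in\mathcal A}w_a$. It suffices to prove $w(\mathcal A)\le4|y^H|$, and we may assume $\mathcal A\ne\emptyset$.

Put $U=B(z,s)$. We have $F_b(U)=w_b$, so $\mathcal A$ lies strictly below $b$. Moreover, $H$ is active at every node $t$ between $b$ and a node $a\in\mathcal A$. To see this, let $e=(a,u)$ be the seed at $a$. Then $r_t(z)\ge r_a(z)\ge s/4$, and $E_t\cap B(z,13s)\subseteq E_a\cap B(u,250r_e)$, a set of content less than $s$.

Let $L$ be the sum of the flows seen by the job of $H$ at $b$. By (5), $L(b)\le w_b$. Consider a job of size $s'>s$ that is seen either by a job of $H$ or by the job of one of our seeds. Its center is within $13s'+200s$ of $z$. By (S1) it lies strictly above $b$, so its flow is included in $L$. It follows that
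$$L(a)\ge w_a/2\quad\text{for }a\in\mathcal A,\qquad L_{J'}+y^{J'}\le L+y^H\quad\text{for every job }J'\text{ of }H.$$

Let $\mathcal R$ be the set of nodes below $b$ that are strictly above some node of $\mathcal A$. Let $\mathcal B$ be the set of children of nodes of $\mathcal R$ that are not in $\mathcal R\cup\mathcal A$. The subtrees rooted at $\mathcal A\cup\mathcal B$ partition the leaves below $b$. The hub is dead on $\mathcal A$, and it has a job at the parent of each node of $\mathcal B$. So the recursion for $F$ and (6) give
$$
\begin{aligned}
w_b=F_b(U)&\le\sum_{a\in\mathcal A}F_a(U)+\sum_{c\in\mathcal B}F_c(U)\\
&\le\frac{w(\mathcal A)}4+\sum_{c\in\mathcal B}(L+y^H)(c)\\
&\le\frac{w(\mathcal A)}4+\Bigl(w_b-\frac{w(\mathcal A)}2\Bigr)+|y^H|.
\end{aligned}
$$
Thus $w(\mathcal A)\le4|y^H|$. ∎

*Proof (of Theorem 1).* Every seed is crossed, crowded, covered or stale. Lemmas 8, 9 and 11–13 give
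$$\mathbf E\Phi\le(3\cdot10^5+1+160N)\,\mathsf{OPT}+0.3\,\mathbf E\Phi.$$
The tree is finite, so $\mathbf E\Phi$ is finite, and hence $\mathbf E\Phi\le2.5\cdot10^7\,\mathsf{OPT}$. Adding $K\,\mathbf E\Phi$ to the bound of Lemma 6 gives at most $(2\cdot10^{17}/\varepsilon)\,\mathsf{OPT}$. The running time is clear from Figure 2. ∎

## 5 Computing the Stopping Values

Write $\sigma_c=\lambda_c/\lambda_v$ for a child $c$ of $v$. In normalized form, Definition 1 reads
$$g_v(U)=\mathbf E\bigl[\sigma_c\,f_c(U)\mid v\bigr],\qquad f_v(U)=\min\{1,g_v(U)\}, \tag{8}$$
where the expectation is over a random child.

### 5.1 Markov forecasts

*Proof (of Theorem 3).* By (8), $g_v(U)$ depends only on the stage and the current state. For each of the at most $n^2$ balls, compute all these values by backward induction over the chain. Then apply Theorem 1 with $\varepsilon=10^{-9}$. ∎

The same proof works when the terminals are random given the final state, provided the probability of hitting a given ball can be computed in polynomial time.

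### 5.2 Black-box forecasts

Estimating (8) by plain nested averaging would raise the inverse accuracy to a power that grows with the number of stages. Multilevel sampling avoids this.

**Lemma 14.** *In the setting of Theorem 2(b), let $v$ be internal and let $j\ge1$ be an integer. Then $g_v(U)$ can be estimated with root-mean-square error at most $2^{-j}$ using $2^{O(k)}M^4\,16^j$ samples.*

*Proof.* We define estimators $\hat g_v(j)$ and $\hat f_v(j)$ with error at most $2^{-j}$, recursively. Set $\hat f_v(0)=0$. For $j\ge1$, let $\hat f_v(j)$ be exact at a leaf, and let it be $\hat g_v(j)$ clipped to $[0,1]$ at an internal node.

Suppose the children of $v$ are in stage $t$, and put $I=j+\lceil\log_2M_t\rceil+3$. For each $i=1,\dots,I$, average $8^{I-i}$ independent copies of
$$\sigma_c\bigl(\hat f_c(i)-\hat f_c(i-1)\bigr),$$
drawing a fresh child $c$ for each copy. Let $\hat g_v(j)$ be the sum of these averages.

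The expectations telescope, so the bias is at most $M_t2^{-I}$. A copy at level $i$ has second moment at most $9M_t^24^{-i}$. The variance is therefore at most $\sum_i9M_t^24^{-i}8^{i-I}\le18M_t^24^{-I}$, and the mean squared error is at most $19M_t^24^{-I}\le4^{-j}$.

If $\hat f_c(i)$ uses at most $A\,16^i$ samples, where $A\ge1$, then $\hat g_v(j)$ uses at most
$$\sum_i8^{I-i}\cdot3A\,16^i\le6A\,16^I\le6(16M_t)^4A\,16^j.$$
Multiplying over the stages proves the lemma. ∎

*Proof (of Theorem 2).* We first prove (b). Put $\varepsilon_0=10^{-9}$, and draw $\varepsilon$ once, uniformly from $[\varepsilon_0/2,\varepsilon_0]$. By Theorem 1, the algorithm with exact values has expected cost at most $4\cdot10^{26}\,\mathsf{OPT}$.

The implemented algorithm has parameters $j$ and $m$, and differs from the exact one in two ways at each internal node $v$.

- It replaces each $g_v(U)$ by the estimate of Lemma 14.
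- It samples $m$ independent leaves below $v$, and ignores in Steps 1–3 all vertices farther than $2R_v$ from $o$. Here $R_v$ is the largest *radius* of a sampled leaf, and the radius of $\ell$ is the largest distance from $o$ to a vertex of $S_\ell\cup\{o\}$.

At the leaf it uses exact values, so it is always feasible. Run both algorithms with the same thresholds and the same true scenario. They can differ for only two reasons.

First, $\theta_v$ or $\varepsilon$ may fall between an estimate and its true value. The thresholds are independent of the estimates, and their densities are $4$ and $2\cdot10^9$. So this has probability at most $3\cdot10^9kn^22^{-j}$ in total.

Second, a vertex that matters may be ignored. Any vertex $x$ that is due, or is added, in the exact algorithm satisfies $g_v(B(x,d(x,o)/K))\ge\varepsilon_0/2$. Let $x^*$ be the vertex farthest from $o$ that satisfies this inequality, if there is one. By (8), a random leaf below $v$ hits the ball of $x^*$ with probability at least $\varepsilon_0/(2M)$. A single such sample ensures $2R_v\ge d(x^*,o)$.

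Consequently, even after conditioning on the true scenario and on any one of the leaves sampled for the radii, the runs differ with probability at most
$$\delta=3\cdot10^9kn^22^{-j}+k\,e^{-(m-1)\varepsilon_0/(2M)}.$$

Let $R$ be the largest radius among the true leaf and these at most $km$ sampled leaves. The implemented algorithm buys fewer than $n$ edges, each of length at most $4R$, at prices at most $M$. Each of these leaves is distributed according to $\pi$. Its expected radius is at most $\mathsf{OPT}$, since all prices are at least $1$. Bounding $R$ by the sum of the radii, we find that the runs that differ contribute at most
$$4nM(km+1)\,\delta\cdot\mathsf{OPT}$$
to the expected cost. Choose first $m$ and then $2^j$ polynomial in $n,k,M$ so that this is at most $\mathsf{OPT}$. This proves (b), with ratio $4\cdot10^{26}+1$.

For (a), group the stages by $\lfloor\log_2(\text{price})\rfloor$. Keep stage $1$ and the last stage of each group. Postponing every purchase to the next kept stage at most doubles $\mathsf{OPT}$. The new instance has at most $2+\log_2\Lambda$ stages and total inflation $\Lambda$, and sampling a child in it takes at most $k$ original calls. So (b) runs on it in time $\mathrm{poly}(n,k,\Lambda)$, and the overall ratio is below $10^{27}$. ∎

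*Remark 1.* The dependence on $\Lambda$ is necessary, by the usual rare-event argument from the two-stage setting (see [13]). Take one non-root vertex at distance $1$ from $o$, and let no information arrive before stage $k$. Consider an $\alpha$-approximation algorithm, where $\Lambda\ge2\alpha$.

If the vertex is never a terminal, the algorithm must buy nothing. Now let it be a terminal with probability $2\alpha/\Lambda$, so that $\mathsf{OPT}\le1$. With at most $\Lambda/(8\alpha)$ samples, the algorithm sees no terminal with probability at least $3/4$, and then waits until stage $k$. Its expected cost is at least $3\alpha/2$, a contradiction. In particular, when prices double in every stage, any constant ratio requires $\Omega(2^k)$ samples.

## 6 Concluding Remarks

For rooted Steiner tree with uniform inflation, the number of stages affects the achievable ratio by at most a constant. The stopping values of the metric balls contain enough information to attain such a ratio.

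Three questions remain. The first is to find a constant of practical size; the deterministic problem, for comparison, has ratios well below $2$ (see, e.g., [12]). The second is whether the factor $2^{O(k)}$ in Theorem 2(b) can be removed. It enters only through Lemma 14. The third is whether the reduction to optimal stopping extends to Steiner forest, where distance to a single growing tree no longer provides a natural scale.
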